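\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\lnext}{\mathord{\bigcirc}}
\newcommand{\wprev}{\mathord{\text{\textcircled{\scriptsize w}}}}
\newcommand{\sprev}{\mathord{\text{\textcircled{\scriptsize s}}}}
\newcommand{\sofar}{\mathord{\boxminus}}
\newcommand{\once}{\Diamond^{-}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\since}{\mathbin{\mathcal{S}}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\LTLp}{\mathsf{LTL}^{\mathsf P}}
\newcommand{\LPLTLp}{\mathsf{LPLTL}^{\mathsf P}}
\newcommand{\KLTLp}{\mathsf{S4LTL}^{\mathsf P}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Til}{\mathcal{T}}
\newcommand{\ax}[1]{\ensuremath{(\textsf{#1})}}
\newcommand{\pr}[2]{\ensuremath{(#1\textsf{-#2})}}
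\newcommand{\jnf}{\ax{jnf}}
\newcommand{\jnl}{\ax{jnl}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\sep}{\#}
\newcommand{\ev}{\mathsf{e}}
\newcommand{\od}{\mathsf{o}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\low}{\mathsf{low}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\blank}{\mathord{\sqcup}}

\begin{document}

\title{Realizability in Linear Temporal Justification Logics:
A Characterization and an Undecidability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine which formulas of knowledge and time can be realized in Ghari's
temporal justification logic with past operators, extended by a finite set of
connecting principles. We assume that the logic is closed under substitution
and internalizes its theorems by closed terms. Under a proviso on one of the
principles, a formula is realizable if and only if it has a finite, purely
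temporal certificate. If the principles are positive, as all of Ghari's are,
and include the explicit axiom of no forgetting or of no learning, then
realizability is $\Sigma^0_1$-complete. This holds already for one-agent
theorems of the corresponding modal logic without nested knowledge, and the
realizing terms admit no computable bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Justification logics refine the statement $\K_i\phi$, ``agent $i$ knows
$\phi$,'' to statements $[t]_i\phi$ in which a term $t$ records the agent's
reason. Their link with epistemic logic is \emph{realization}. Artemov
\cite{Art01} proved that every theorem of $\mathsf{S4}$ becomes a theorem of
the Logic of Proofs when its modalities are replaced by suitable terms. Similar
theorems hold for many other modal logics \cite{Fit16}, including the logic of
transitive closure \cite{Sha24}.

Temporal justification logics were proposed by Bucheli \cite{Buc15} and by
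Bucheli, Ghari and Studer \cite{BGS17} as explicit versions of the logics of
knowledge and time \cite{HMV04}. Ghari \cite{Gha18} added past operators and
considered eleven principles connecting justifications with time. These papers
prove soundness, completeness and internalization results, but no realization
theorem. Ghari also introduced the two axioms
\begin{align*}
[t]_i\phi\since[s]_i\psi&\to[nf(t,s)]_i([t]_i\phi\since[s]_i\psi), &&\jnf\\
[t]_i\phi\until[s]_i\psi&\to[nl(t,s)]_i([t]_i\phi\until[s]_i\psi), &&\jnl
\end{align*}
by inserting terms into the modal axioms for \emph{no forgetting} and \emph{no
learning}. He left open how they relate to these two notions
\cite[Section~10]{Gha18}.

In this paper we ask which facts about knowledge and time these logics can make
explicit. Throughout, a logic has finitely many connecting principles, is closed
under substitution of terms, and internalizes its theorems by closed terms.
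We first show that each principle contributes at most one temporal operator
with which an agent can survey her own evidence. A modal formula, with any
number of agents and any nesting, is realizable exactly when it has a finite
certificate written with these operators (Theorem~\ref{thm:criterion}). The
only proviso is that \pr{\sprev}{right} be accompanied by \pr{\lnext}{left} or
\pr{\wprev}{right}.

Our main result is that \emph{realizability is undecidable} for every set of
positive principles containing \jnf{} or \jnl{} (Theorem~\ref{thm:main}). The
positive principles include all thirteen principles mentioned above and
infinitely many others. The hard instances have one agent and no nested
knowledge, and all of them are theorems of the corresponding modal logic. So
the realization theorem fails, no further positive principles restore it, and
no algorithm tells which modal theorems survive. In contrast, for implications
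of the same shape realizability is decidable in the logic with \jnf,
\pr{\lnext}{right} and negative introspection (Theorem~\ref{thm:negative}).

The closest earlier work on the combinatorial side is Kuperberg's proof
\cite{Kup23} that definability of a regular language in positive first-order
logic is undecidable. Section~\ref{sec:separation} takes from that proof the
ideas of superposing consecutive configurations, of aligning two words in two
ways, and of arguing by induction on heights. We need separators that use the
operator $\since$ alone, and non-separability by all positive past and future
formulas. We therefore give a self-contained reduction from the domino problem.

\section{Language}
\label{sec:language}

Fix a finite non-empty set of agents and countable sets of constants $c$,
variables $x$ and atoms $P$. Terms and formulas are given by
\begin{gather*}
t ::= c\mid x\mid\ !t\mid t+t\mid t\cdot t\mid f(t,\dots,t),\\
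\phi ::= P\mid\bot\mid\phi\to\phi\mid\lnext\phi\mid\wprev\phi\mid
\phi\until\phi\mid\phi\since\phi\mid[t]_i\phi,
\end{gather*}
where $i$ is an agent and $f$ ranges over the operations that come with the
connecting principles of Section~\ref{sec:axioms}. A term is \emph{closed} if it
contains no variables. Its \emph{rank} $\rk(t)$ is the nesting depth of
operations in it. We define $\neg,\top,\lor,\land,\leftrightarrow$ as usual, and
\[
\sprev\phi:=\neg\wprev\neg\phi,\quad
\Diamond\phi:=\top\until\phi,\quad
\Box\phi:=\neg\Diamond\neg\phi,\quad
\once\phi:=\top\since\phi,\quad
\sofar\phi:=\neg\once\neg\phi .
\]
\emph{Modal formulas} have $\K_i$ in place of $[t]_i$, and \emph{temporal
formulas} contain neither. A \emph{positive formula} is one built from atoms,
$\top$ and $\bot$ by $\land,\lor,\lnext,\wprev,\sprev,\Box,\sofar,\until,\since$.

Temporal formulas are evaluated at the positions $n\in\Nat$ of a \emph{run}, that
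is, a function $\sigma$ from $\Nat$ to sets of atoms. At position $n$:
\begin{itemize}
\item $\lnext\phi$ holds iff $\phi$ holds at $n+1$;
\item $\wprev\phi$ holds iff $n=0$ or $\phi$ holds at $n-1$;
\item $\phi\until\psi$ holds iff $\psi$ holds at some $m\ge n$ and $\phi$ holds
throughout $[n,m)$;
\item $\phi\since\psi$ holds iff $\psi$ holds at some $m\le n$ and $\phi$ holds
throughout $(m,n]$.
\end{itemize}
We write $\models\phi$ if $\phi$ holds at every position of every run. This is
decidable \cite{LP00}. For a set $T$ of temporal formulas, $T\Vdash\phi$ means
that $\models\sofar\Box\bigwedge T_0\to\phi$ for some finite $T_0\subseteq T$. In
other words, $\phi$ holds everywhere in each run in which $T_0$ holds everywhere.

An occurrence of a subformula is \emph{negative} if it lies in the antecedents
of an odd number of implications, and \emph{positive} otherwise. A temporal
formula becomes weaker when positive occurrences are weakened and negative ones
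are strengthened at all positions. We call this \emph{monotonicity}.

\begin{definition}
A \emph{realization} $r$ of a modal formula $A$ replaces each occurrence of each
$\K_i$ by some $[t]_i$. The result is written $A^r$. The realization is
\emph{normal} if the negative occurrences receive pairwise distinct variables.
The formula $A$ is \emph{(normally) realizable} in a logic if the logic proves
$A^r$ for some (normal) realization $r$.
\end{definition}

Thus the realizable formulas are exactly those obtained from the theorems of the
logic by forgetting the terms.

\section{Axioms}
\label{sec:axioms}

\subsection*{Temporal Logic}
Let $\LTLp$ be any sound and complete system of axiom schemes for the temporal
formulas (see \cite{LPZ85,LP00}) that contains the distribution axioms for
$\lnext,\wprev,\Box,\sofar$. Its rules are modus ponens and necessitation for
these four operators. Suppose $T\Vdash\phi$. Then, in any extension of $\LTLp$,
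a substitution of formulas for atoms that turns the members of $T$ into theorems
also turns $\phi$ into a theorem. We call this \emph{temporal reasoning}.

\subsection*{Justification Logic}
The logic $\LPLTLp$ of \cite{Gha18} adds the following axioms.
\begin{enumerate}
\item $[t]_i(\phi\to\psi)\to([s]_i\phi\to[t\cdot s]_i\psi)$ \hfill\ax{application}
\item $[t]_i\phi\to[t+s]_i\phi$, \ $[s]_i\phi\to[t+s]_i\phi$ \hfill\ax{sum}
\item $[t]_i\phi\to\phi$ \hfill\ax{reflexivity}
\item $[t]_i\phi\to[!t]_i[t]_i\phi$ \hfill\ax{positive introspection}
\end{enumerate}

\subsection*{Connecting Principles}
Each principle has its own term operation, which we always denote by $f$. We sort
the principles into four groups and record which operator each one
\emph{supplies}.
\begin{enumerate}
\item The \emph{left principles} $M[t]_i\phi\to[f(t)]_iM\phi$, for
$M=\Box,\sofar,\lnext,\sprev$. These are called \ax{generalize},
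\pr{\sofar}{generalize}, \pr{\lnext}{left} and \pr{\sprev}{left}. They supply $M$.
\item The \emph{right principles} $[t]_iM\phi\to M[f(t)]_i\phi$, for
$M=\Box,\sofar,\lnext,\wprev,\sprev$. These are called \pr{\Box}{access},
\pr{\sofar}{access}, \pr{\lnext}{right}, \pr{\wprev}{right} and
\pr{\sprev}{right}. They supply $M^\flat=\once,\Diamond,\sprev,\lnext,\lnext$,
respectively.
\item The principles $[t]_i\Box\phi\to[f(t)]_i\lnext\phi$ and
$[t]_i\sofar\phi\to[f(t)]_i\wprev\phi$, called \pr{\lnext}{access} and
\pr{\wprev}{access}. They supply nothing.
\item For each temporal formula $\kappa(P_1,\dots,P_m)$, the
\emph{introspection principle}
\[
\kappa([t_1]_i\phi_1,\dots,[t_m]_i\phi_m)\to
[f(t_1,\dots,t_m)]_i\,\kappa([t_1]_i\phi_1,\dots,[t_m]_i\phi_m).
\]
It supplies $\kappa$, regarded as an $m$-ary operator.
\end{enumerate}
The first three groups are the eleven principles of \cite[Section~8]{Gha18}. In
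the last group, $P_1\since P_2$ gives \jnf, $P_1\until P_2$ gives \jnl, and
$\neg P_1$ gives \ax{negative introspection}.

From now on $Ax$ is a finite set of connecting principles. It is \emph{positive}
if $\kappa$ is a positive formula in each of its introspection principles.

For $M\in\{\Box,\sofar,\lnext,\wprev\}$ the truth conditions give
\begin{equation}\label{eq:res}
\{P\to MQ\}\Vdash M^\flat P\to Q
\qquad\text{and}\qquad
\{M^\flat P\to Q\}\Vdash P\to MQ .
\end{equation}
For $M=\sprev$ the first statement still holds, and the second holds under the
additional hypothesis $P\to\sprev\top$.

\subsection*{Constant Specifications}
A \emph{constant specification} $\CS$ is a set of formulas $[c]_i\phi$, where
$\phi$ is an axiom preceded by a possibly empty string of operators
$[c']_j,\lnext,\wprev,\Box,\sofar$. The logic $\LPLTLp(Ax)_\CS$ extends $\LPLTLp$
by the axioms $Ax$ and has the members of $\CS$ as further theorems.

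\begin{definition}
The logic $\LPLTLp(Ax)_\CS$ is \emph{adequate} if
\begin{enumerate}
\item its theorems are closed under substitution of terms for variables, and
\item for every theorem $\phi$ and agent $i$ it proves $[g]_i\phi$ for some closed
term $g$.
\end{enumerate}
\end{definition}

\begin{remark}
Every $Ax$ has an adequate logic, namely the one with the largest $\CS$.
Condition~1 is clear. For condition~2, show by induction on the derivation of
$\phi$ that $\mu\phi$ has a closed justification for every string $\mu$ of
operators $\lnext,\wprev,\Box,\sofar$. Axioms and members of $\CS$ are handled by
a constant, and necessitation by lengthening $\mu$. Modus ponens is handled by a
side induction on $\mu$, using the distribution axiom for its innermost operator.

The specifications in \cite{Gha18} have no temporal operators in the prefix. The
largest of these gives an adequate logic when $Ax$ contains \ax{generalize},
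\pr{\sofar}{generalize}, \pr{\lnext}{access} and \pr{\wprev}{access}, by the
proof of internalization in \cite[Section~9]{Gha18}.
\end{remark}

In the rest of the paper $\Lo=\LPLTLp(Ax)_\CS$ is adequate, and $\vdash$ denotes
provability in $\Lo$.

\subsection*{The Modal Counterpart}
The modal logic $\KLTLp(Ax)$ consists of $\LTLp$, the $\mathsf{S4}$ axioms and
necessitation for each $\K_i$, and the principles of $Ax$ with every $[t]_i$
replaced by $\K_i$. In particular \jnf{} and \jnl{} turn into the modal axioms of
no forgetting and no learning:
\begin{align*}
\K_i\phi\since\K_i\psi&\to\K_i(\K_i\phi\since\K_i\psi), &&\ax{nf}\\
\K_i\phi\until\K_i\psi&\to\K_i(\K_i\phi\until\K_i\psi). &&\ax{nl}
\end{align*}

\section{Certificates}
\label{sec:certificates}

Fix a modal formula $A$. We let $N$ range over the negative and $O$ over the
positive occurrences in $A$ of subformulas $\K_iB$, and write $B_N$ and $B_O$ for
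the corresponding occurrences of $B$. For each $N$ take a new atom $a_N$. It
stands for the statement that the agent has been given evidence for $B_N$.

The set $\Ev_i$ of \emph{evidence formulas} of agent $i$ is generated from $\top$,
$\bot$ and the atoms $a_N$ belonging to occurrences of $\K_i$, by $\land$, $\lor$
and the operators supplied by $Ax$. Let $\Ev_i^k$ consist of those in which the
supplied operators are nested at most $k$ deep. By induction on $k$, the set
$\Ev_i^k$ is finite up to equivalence.

An \emph{assignment} $\theta$ gives each positive occurrence $O$ of a formula
$\K_iB$ a formula $\theta_O\in\Ev_i$. For any subformula occurrence $B$ in $A$,
the temporal formula $B^\theta$ results from replacing the outermost $N$ and $O$
in $B$ by $a_N$ and $\theta_O$. Put
\[
T(\theta):=\{a_N\to B_N^\theta\mid N\text{ a negative occurrence}\}.
\]

\begin{definition}
The \emph{grounded} assignments are defined inductively.
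\begin{enumerate}
\item The assignment with all values $\bot$ is grounded.
\item Let $\theta$ be grounded, let $O$ belong to agent $i$, and let $\pi\in\Ev_i$
satisfy $T(\theta)\Vdash\pi\to B_O^\theta$. Then the result of replacing
$\theta_O$ by $\theta_O\lor\pi$ is grounded.
\end{enumerate}
An \emph{$Ax$-certificate} for $A$ is a grounded assignment $\theta$ with
$T(\theta)\Vdash A^\theta$.
\end{definition}

Groundedness excludes circular reasoning. For instance, in
$\K_i(\K_iP\to P)\to\K_iP$ the assignment $\theta_O=a_N$ satisfies
$T(\theta)\Vdash\theta_O\to P$, but it is not grounded.

Write $\theta\le\theta'$ if $\models\theta_O\to\theta'_O$ for all $O$. Let
$T_\infty$ be the union of the sets $T(\theta)$ over all grounded $\theta$.

\begin{lemma}\label{lem:directed}
\begin{enumerate}
\item Let $\theta\le\theta'$. Then $\models B^\theta\to B^{\theta'}$ for positive
occurrences $B$, and $\models B^{\theta'}\to B^\theta$ for negative ones.
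Moreover, $T(\theta)\Vdash\phi$ implies $T(\theta')\Vdash\phi$.
\item Any two grounded assignments have a grounded upper bound.
\item If $T_\infty\Vdash\phi$, then $T(\theta)\Vdash\phi$ for some grounded $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from monotonicity, since each $B_N$ is a negative occurrence. By
item 1, an extension step that is permitted at $\theta$ is permitted at every
$\theta'\ge\theta$. So the steps that construct one grounded assignment can be
repeated on top of another, which gives item 2. Item 3 follows because $\Vdash$
uses finitely many hypotheses. \qed
\end{proof}

\section{Realization}
\label{sec:realization}

We first turn certificates into terms. Take distinct variables $x_N$ and $z_O$.
Call a formula $\alpha$ \emph{evident} for $i$ if $\vdash\alpha\to[s]_i\alpha$ for
some term $s$ whose variables are among the $x_N$. By adequacy and
\ax{application},
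\begin{equation}\label{eq:lift}
\text{if }\vdash\beta\to\gamma,\text{ then }
\vdash[s]_i\beta\to[g\cdot s]_i\gamma\text{ for some closed }g .
\end{equation}
In particular, a formula provably equivalent to an evident one is evident.

\begin{lemma}\label{lem:evident}
The formulas evident for $i$ include $\top$, $\bot$ and all $[x_N]_i\phi$. They
are closed under $\land$, $\lor$ and the operators supplied by
$Ax\setminus\{\pr{\sprev}{right}\}$.
\end{lemma}
\begin{proof}
The case of $\bot$ is trivial. For $\top$ use adequacy, and for $[x_N]_i\phi$ use
the term $!x_N$. If $s$ and $s'$ work for $\alpha$ and $\alpha'$, then terms
$(g\cdot s)\cdot s'$ and $g\cdot s+g'\cdot s'$ with suitable closed $g,g'$ work
for $\alpha\land\alpha'$ and $\alpha\lor\alpha'$.

Suppose $\vdash\alpha\to[s]_i\alpha$. For a left principle we have
$\vdash M\alpha\to M[s]_i\alpha$, and hence $\vdash M\alpha\to[f(s)]_iM\alpha$.

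For a right principle with $M\ne\sprev$, we have $\vdash\alpha\to MM^\flat\alpha$
by \eqref{eq:res}. Thus $\vdash\alpha\to[g\cdot s]_iMM^\flat\alpha$ by
\eqref{eq:lift}, and the principle gives
$\vdash\alpha\to M[f(g\cdot s)]_iM^\flat\alpha$. By \eqref{eq:res} again,
$\vdash M^\flat\alpha\to[f(g\cdot s)]_iM^\flat\alpha$.

For an introspection principle, let $\vdash\alpha_j\to[s_j]_i\alpha_j$ for
$1\le j\le m$. By \ax{reflexivity} these implications are equivalences. So
$\kappa(\alpha_1,\dots,\alpha_m)$ is provably equivalent to
$\kappa([s_1]_i\alpha_1,\dots,[s_m]_i\alpha_m)$, which is evident by the
principle. \qed
\end{proof}

The next proof uses Artemov's device of provisional variables \cite{Art01}.

\begin{lemma}\label{lem:toterms}
If $A$ has an $(Ax\setminus\{\pr{\sprev}{right}\})$-certificate, then $A$ is
normally realizable in $\Lo$.
\end{lemma}
\begin{proof}
Consider realizations $r$ that give each $N$ the variable $x_N$ and each $O$ a sum
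$t_O$ with $z_O$ among its summands. For a temporal formula $\phi$, let
$\phi\langle r\rangle$ result from substituting $[x_N]_iB_N^r$ for each $a_N$,
where $i$ is the agent of $N$. Say that $r$ \emph{fits} $\theta$ if
\[
\vdash\theta_O\langle r\rangle\to[t_O]_iB_O^r
\qquad\text{for every $O$, with $i$ its agent.}
\]
If $r$ fits $\theta$, monotonicity gives $\vdash B^\theta\langle r\rangle\to B^r$
for positive $B$ and $\vdash B^r\to B^\theta\langle r\rangle$ for negative $B$.
With \ax{reflexivity} we get
$\vdash[x_N]_iB_N^r\to B_N^\theta\langle r\rangle$. Hence, by temporal reasoning,
\begin{equation}\label{eq:transfer}
T(\theta)\Vdash\phi\quad\text{implies}\quad\vdash\phi\langle r\rangle .
\end{equation}

We show by induction that every grounded $\theta$ is fitted by some $r$. For the
assignment $\bot$ take $t_O:=z_O$. Suppose that $r$ fits $\theta$, and that
$\theta'$ arises from $\theta$ by adding the disjunct $\pi$ at $O$. By
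\eqref{eq:transfer} and monotonicity, $\vdash\pi\langle r\rangle\to B_O^r$. By
Lemma~\ref{lem:evident} and \eqref{eq:lift},
\[
\vdash\pi\langle r\rangle\to[s]_iB_O^r
\]
for a term $s$ that does not contain $z_O$. Let $r'$ result from $r$ by
substituting $z_O+s$ for $z_O$. By closure under substitution, $r'$ fits $\theta$
and $\vdash\pi\langle r'\rangle\to[s]_iB_O^{r'}$. Since $s$ is a summand of the
new term at $O$, \ax{sum} shows that $r'$ fits $\theta'$.

Finally, let $r$ fit a certificate $\theta$. Then
$\vdash A^\theta\langle r\rangle$ by \eqref{eq:transfer}, and so $\vdash A^r$. \qed
\end{proof}

For the converse we read $[t]_i\phi$ as the weakest evidence formula of depth at
most $\rk(t)$ that guarantees $\phi$. This is a graded version of the interior
operator that McKinsey and Tarski \cite{MT44} associate with a finite lattice.
For a temporal formula $\phi$, let $I_i^k(\phi)$ be the disjunction of all
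$\pi\in\Ev_i^k$ with $T_\infty\Vdash\pi\to\phi$, taking one formula from each
equivalence class. Then:
\begin{description}
\item[(I1)] $I_i^k(\phi)\in\Ev_i^k$ and $T_\infty\Vdash I_i^k(\phi)\to\phi$.
\item[(I2)] If $\pi\in\Ev_i^k$ and $T_\infty\Vdash\pi\to\phi$, then
$\models\pi\to I_i^k(\phi)$.
\end{description}
Let the translation $\dagger$ fix atoms and $\bot$, commute with
$\to,\lnext,\wprev,\until,\since$, and satisfy
\[
([t]_i\phi)^\dagger:=I_i^{\rk(t)}(\phi^\dagger).
\]

\begin{lemma}\label{lem:dagger}
If $\vdash\phi$, then $T_\infty\Vdash\phi^\dagger$.
\end{lemma}
\begin{proof}
The temporal axioms translate into valid formulas, and the rules preserve
consequence from $T_\infty$. The axiom \ax{reflexivity} is covered by (I1).

Apart from the right principles, every other axiom has the form
$\alpha\to[t]_i\beta$, where $\alpha^\dagger\in\Ev_i^{\rk(t)}$ and
$T_\infty\Vdash\alpha^\dagger\to\beta^\dagger$ by (I1) and monotonicity. (For
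\ax{application}, let $\alpha$ be the conjunction of the two premises. For
\ax{positive introspection} and the introspection principles, $\beta$ is
$\alpha$.) So (I2) applies.

For a right principle put $k:=\rk(t)$ and $\pi:=I_i^k(M\phi^\dagger)$. Then
$T_\infty\Vdash\pi\to M\phi^\dagger$, so
$T_\infty\Vdash M^\flat\pi\to\phi^\dagger$ by \eqref{eq:res}. As
$M^\flat\pi\in\Ev_i^{k+1}$, (I2) gives
$\models M^\flat\pi\to I_i^{k+1}(\phi^\dagger)$. By \eqref{eq:res} we obtain
$T_\infty\Vdash\pi\to MI_i^{k+1}(\phi^\dagger)$. For $M=\sprev$ the last step
uses $T_\infty\Vdash\pi\to\sprev\top$.

Finally, $T_\infty\Vdash\psi^\dagger$ implies $\models([c]_i\psi)^\dagger$, by
(I2) with $\pi=\top$. This covers the members of $\CS$, by induction on their
prefixes. \qed
\end{proof}

\begin{lemma}\label{lem:tocert}
If $A$ is realizable in $\Lo$, then $A$ has an $Ax$-certificate.
\end{lemma}
\begin{proof}
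Let $\vdash A^r$, and write $B^*$ for $(B^r)^\dagger$. We claim that for every
subformula occurrence $B$ there is a grounded $\theta$ with
\[
T_\infty\Vdash B^*\to B^\theta\ \text{ if $B$ is positive},\qquad
T_\infty\Vdash B^\theta\to B^*\ \text{ if $B$ is negative}.
\]
We argue by induction on $B$. By Lemma~\ref{lem:directed}, the property persists
when $\theta$ grows, and two grounded assignments can be replaced by a common one.
So the cases of atoms, $\bot$ and the connectives follow by monotonicity.

Let $B$ be an occurrence $N$. The induction hypothesis gives
$T_\infty\Vdash B_N^\theta\to B_N^*$, and hence $T_\infty\Vdash a_N\to B_N^*$.
By (I2) we get $\models a_N\to B^*$, as required.

Let $B$ be an occurrence $O$. By (I1) and the induction hypothesis, $B^*$ is an
evidence formula with $T_\infty\Vdash B^*\to B_O^\theta$. By
Lemma~\ref{lem:directed} we may enlarge $\theta$ so that
$T(\theta)\Vdash B^*\to B_O^\theta$. Adding the disjunct $B^*$ at $O$ yields the
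required grounded assignment.

This proves the claim. With Lemma~\ref{lem:dagger} it gives
$T_\infty\Vdash A^\theta$ for some grounded $\theta$. Enlarging $\theta$ once
more, we get $T(\theta)\Vdash A^\theta$. \qed
\end{proof}

\begin{theorem}[Characterization]\label{thm:criterion}
Let $\Lo=\LPLTLp(Ax)_\CS$ be adequate. Suppose that if $Ax$ contains
\pr{\sprev}{right}, then it also contains \pr{\lnext}{left} or
\pr{\wprev}{right}. For every modal formula $A$ the following are equivalent:
\begin{enumerate}
\item $A$ is realizable in $\Lo$;
\item $A$ is normally realizable in $\Lo$;
\item $A$ has an $Ax$-certificate.
\end{enumerate}
\end{theorem}
\begin{proof}
By the assumption, $Ax$ and $Ax\setminus\{\pr{\sprev}{right}\}$ supply the same
operators. Apply Lemmas \ref{lem:toterms} and \ref{lem:tocert}. \qed
\end{proof}

Under the assumptions of the theorem, the realizable formulas therefore depend
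only on the supplied operators, and not on $\CS$. For example, \pr{\Box}{access}
adds nothing in the presence of \jnf, since $\once\pi$ is $\top\since\pi$. The
next consequence holds without the proviso.

\begin{corollary}\label{cor:re}
The formulas realizable in an adequate logic form a recursively enumerable set.
\end{corollary}
\begin{proof}
Under the proviso this is immediate, since the construction of a certificate is a
finite object that can be checked effectively.

If the proviso fails, we restrict the operator supplied by \pr{\sprev}{right}. In
an extension step at $\theta$, we allow it to be applied to $\rho$ only if
$T(\theta)\Vdash\rho\to\sprev\top$. Lemma~\ref{lem:toterms} holds for these
restricted certificates. Indeed, \eqref{eq:transfer} gives
$\vdash\rho\langle r\rangle\to\sprev\top$, and under this hypothesis the argument
of Lemma~\ref{lem:evident} covers $M=\sprev$ as well.

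For the converse, impose on the sets $\Ev_i^k$ used in the definition of $I_i^k$
the same restriction, with $T_\infty$ in place of $T(\theta)$. The proof of
Lemma~\ref{lem:dagger} applies the operator only to formulas that meet it. In
Lemma~\ref{lem:tocert}, enlarge $\theta$ so that $T(\theta)$ also yields the
finitely many side conditions for $B^*$. Hence the realizable formulas are those
with a restricted certificate, and these can again be checked effectively. \qed
\end{proof}

For the formulas needed below, a certificate amounts to an interpolant. We fix
one agent and omit her index.

\begin{definition}
Let $\Pi$ be a finite set of atoms. A \emph{simple implication} over $\Pi$ is a
modal formula $X\to\K\psi$ such that
\begin{enumerate}
\item $\psi$ is a temporal formula;
\item $\K$ occurs in $X$ only in subformulas $\K P$ with $P\in\Pi$, and these occur
positively in $X$;
\item the atoms of $\Pi$ occur nowhere else in $X$.
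\end{enumerate}
Let $X_0$ be $X$ with all $\K$ erased. An \emph{$Ax$-interpolant} is a formula
$\iota$, built from $\Pi,\top,\bot$ by $\land$, $\lor$ and the operators supplied
by $Ax$, such that $\models X_0\to\iota$ and $\models\iota\to\psi$.
\end{definition}

In a simple implication each $B_N$ is an atom $P_N$. So $T(\theta)=T_\infty$ is
the set of the formulas $a_N\to P_N$. Also $X^\theta$ does not depend on $\theta$,
and we denote it by $X^a$.

\begin{corollary}\label{cor:simple}
Let $Ax$ be positive and let $X\to\K\psi$ be a simple implication.
\begin{enumerate}
\item If $\vdash X^r\to[t]\psi$, then there is an $Ax$-interpolant in which the
supplied operators are nested at most $\rk(t)$ deep.
\item If there is an $(Ax\setminus\{\pr{\sprev}{right}\})$-interpolant, then
$X\to\K\psi$ is normally realizable in $\Lo$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Put $\pi:=I^{\rk(t)}(\psi)$. By (I2), $\models a_N\to([s]P_N)^\dagger$ for
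every $s$, so $\models X^a\to(X^r)^\dagger$. By Lemma~\ref{lem:dagger} and (I1),
$T_\infty\Vdash X^a\to\pi$ and $T_\infty\Vdash\pi\to\psi$. Now substitute $P_N$
for each $a_N$.

2. Let $\pi$ and $X_1$ result from $\iota$ and $X_0$ by substituting
$\bigvee\{a_N\mid P_N=P\}$ for each $P\in\Pi$. Then $\models X_1\to\pi$. By
monotonicity, $\models X^a\to X_1$ and $T_\infty\Vdash\pi\to\iota$. So the
assignment $\bot\lor\pi$ is a certificate, and Lemma~\ref{lem:toterms} applies.
\qed
\end{proof}

\section{Separation by positive formulas}
\label{sec:separation}

A \emph{tile set} $\Til=(D,H,V)$ is a finite non-empty set $D$ with horizontal
and vertical matching relations $H,V\subseteq D^2$. By Berger's theorem
\cite{Ber66}, the tile sets that do not tile the plane form a
$\Sigma^0_1$-complete set. By compactness, $\Til$ tiles the plane iff it tiles
every finite square.

A \emph{row} is a string $\blank^l d_1\dots d_m$, where $\blank$ is a blank
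symbol, $l\ge0$, $m\ge1$, and $d_1,\dots,d_m$ are tiles with
$(d_k,d_{k+1})\in H$. A pair $(R,R')$ of rows is a \emph{step} if $R$ and $R'$
have the same length, $R'$ has exactly one tile more than $R$, and $(d,d')\in V$
whenever $R$ and $R'$ have tiles $d$ and $d'$ at the same place.

We use the set of atoms
\[
\Pi:=\{\st,\sep,\ev,\od\}\cup\bigl(\{0,1\}\times(D\cup\{\blank\})\bigr).
\]
A \emph{word} is a finite sequence of subsets of $\Pi$, with positions counted
from $0$. Unions and inclusions of words of equal length are taken letter by
letter. For a row $R$ and $b\in\Nat$, the word $R^{[b]}$ results from replacing
each symbol $d$ by $\{(b\bmod2,d)\}$. We say that it carries $R$ on \emph{track}
$b\bmod 2$.

\begin{definition}
Consider the words obtained from
\[
\{\st,\sep\}\ w_1\ \{\sep\}\ w_2\ \{\sep\}\ \cdots\ w_n\ \{\sep\}\qquad(n\ge1)
\]
by adding $\ev$ at the even positions and $\od$ at the odd ones. The factor
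$w_b\{\sep\}$ is called \emph{block} $b$.
\begin{itemize}
\item In a \emph{lower word}, $n$ is even and $w_b=R_b^{[b]}$ for arbitrary rows $R_b$.
\item In an \emph{upper word}, $n$ is odd and $w_b=R_b^{[b]}\cup(R'_b)^{[b+1]}$ for
arbitrary steps $(R_b,R'_b)$.
\end{itemize}
\end{definition}

No relation between the rows of different blocks is required. Hence the lower
words and the upper words form regular languages, and automata for them can be
computed from $\Til$.

\begin{lemma}\label{lem:disjoint}
No lower word is included in an upper word of the same length.
\end{lemma}
\begin{proof}
In both kinds of words, each letter contains $\sep$ or a track atom, but not both.
So an inclusion would force equal numbers of blocks. \qed
\end{proof}

We show that a positive formula separates the lower from the upper words exactly
when $\Til$ does not tile the plane.

\subsection{Tile sets that tile the plane}

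The \emph{depth} of a positive formula is the nesting depth of its temporal
operators.

\begin{lemma}\label{lem:align}
Let $\sigma,\tau$ be runs, let $W\ge1$ and $m,m'\in\Nat$, and suppose that
\[
\sigma(n)\subseteq\tau(n)\ \text{ for }n<m',\qquad
\sigma(n+W)\subseteq\tau(n)\ \text{ for }n\ge m .
\]
Let $\pi$ be a positive formula of depth at most $k$, where $m'-m\ge2kW$.
\begin{enumerate}
\item[(a)] If $n<m'-kW$ and $\sigma,n\models\pi$, then $\tau,n\models\pi$.
\item[(b)] If $n\ge m+kW$ and $\sigma,n+W\models\pi$, then $\tau,n\models\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\pi$. Atoms, $\top,\bot,\land,\lor$ are immediate. Otherwise
the immediate subformulas $\alpha,\beta$ of $\pi$ have depth at most $k-1$. Put
$l:=m+(k-1)W$ and $l':=m'-(k-1)W$, so that $l'-l\ge2W$. For $\alpha$ and $\beta$,
(a) holds at positions $<l'$ and (b) holds at positions $\ge l$. Every position
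is of one of these kinds, so
\begin{equation}\label{eq:both}
\sigma,j\models\alpha\ \text{ and }\ \sigma,j+W\models\alpha
\quad\text{imply}\quad\tau,j\models\alpha .
\end{equation}
We must prove (a) for $n<l'-W$ and (b) for $n\ge l+W$.

For $\lnext,\wprev,\sprev$, apply the induction hypothesis at the neighbouring
position. For (a) with $\sofar$ or $\since$, and for (b) with $\Box$ or $\until$,
the same part of the induction hypothesis applies at all relevant positions. Part
(a) for $\Box$ and part (b) for $\sofar$ follow from \eqref{eq:both}. Two cases
remain.

Consider (a) for $\alpha\until\beta$, and let $y\ge n$ be a witness in $\sigma$.
If $y<l'$, it is also a witness in $\tau$. Otherwise $y-W>n$ and $y-W\ge l$. Then
$\tau,y-W\models\beta$, and $\alpha$ holds in $\tau$ throughout $[n,y-W)$ by
\eqref{eq:both}.

Consider (b) for $\alpha\since\beta$, and let $y\le n+W$ be a witness in $\sigma$.
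If $y\ge l+W$, then $y-W$ is a witness in $\tau$. Otherwise $y<n$ and $y<l'$. Then
$\tau,y\models\beta$, and $\alpha$ holds in $\tau$ throughout $(y,n]$ by
\eqref{eq:both}. \qed
\end{proof}

We write $\overline w$ for the reversal of a word $w$, and $w\emptyset^\omega$ for
the run that continues $w$ by empty letters.

\begin{lemma}\label{lem:insep}
Suppose that $\Til$ tiles the plane, and let $\pi$ be a positive formula. There
are a lower word $u$ and an upper word $v$ such that
\begin{enumerate}
\item $u\emptyset^\omega,|u|-1\models\pi$ implies $v\emptyset^\omega,|v|-1\models\pi$;
\item $\overline u\emptyset^\omega,0\models\pi$ implies
$\overline v\emptyset^\omega,0\models\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ be the depth of $\pi$, put $n:=2k+2$, and tile an $n\times n$ square. Let
$R_b$ consist of the last $b$ tiles of its $b$-th line, padded with blanks to
length $n+1$. Let $u$ be the lower word with rows $R_1,\dots,R_n$. Let $v$ be the
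upper word with steps $(R_1,R_2),\dots,(R_{n-1},R_n)$.

All blocks have the even length $W:=n+2$, and block $b$ of $v$ includes both block
$b$ and block $b+1$ of $u$. Item 1 is Lemma~\ref{lem:align}(b) with $m=1$ and
$m'=1+(n-1)W$, applied at position $(n-1)W$. Item 2 is Lemma~\ref{lem:align}(a)
for the reversed words with $m=0$ and $m'=(n-1)W$, applied at position $0$. \qed
\end{proof}

\subsection{Chains}

To construct separators we need to speak about intervals. In this and the next
subsection, a \emph{past formula} is one built from atoms, $\top$ and $\bot$ by
$\land,\lor,\sprev,\since$. Such formulas can be evaluated in finite words over
any set of atoms.

A \emph{chain} is an expression $C=g_0^*s_1g_1^*\cdots s_mg_m^*$, where $m\ge0$ and
the $g_k,s_k$ are past formulas. For positions $a\le b$ of a word, $C(a,b)$ holds
if there is a \emph{match} on $[a,b]$. This is a function $F$ on $[a,b]$ with
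$F(a)=0$ and $F(b)=m$ such that, for every $y\in(a,b]$,
\begin{itemize}
\item either $F(y)=F(y-1)$ and $g_{F(y)}$ holds at $y$,
\item or $F(y)=F(y-1)+1$ and $s_{F(y)}$ holds at $y$.
\end{itemize}
A property $\chi(a,b)$ of pairs $a\le b$ is \emph{chain-definable} if it is
equivalent, in all words, to a finite disjunction of chains.

The following lemma is a positive version of the normal form arguments used in
proofs of Kamp's theorem \cite{GPSS80,Rab14}. A positive Kamp theorem for finite
words is proved in \cite{KM24}. We give a direct argument for the part we need.

\begin{lemma}\label{lem:chains}
Let $\chi,\chi'$ be chain-definable and let $\rho$ be a past formula.
\begin{enumerate}
\item Some past formula holds at $b$ iff $\exists a\le b\,(\rho(a)\land\chi(a,b))$.
\item The properties $\chi\lor\chi'$, $\chi\land\chi'$ and
$\exists y\in[a,b]\,(\chi(a,y)\land\chi'(y,b))$ are chain-definable.
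\item The property $\forall y\in(a,b]\ \chi(a,y)$ is chain-definable.
\end{enumerate}
\end{lemma}
\begin{proof}
1. It suffices to treat one chain. Take $E_m$, where $E_0:=g_0\since\rho$ and
$E_k:=g_k\since(s_k\land\sprev E_{k-1})$.

2. More generally, consider any condition of the following form:
\begin{quote}
$(\ast)$ there are points $a=z_0<\dots<z_l=b$ such that $C(z_j,z_{j'})$ holds for
every triple $(C,j,j')$ in a given finite list.
\end{quote}
Add to the $z_j$ the points at which the matches increase. These points can be
ordered, allowing coincidences, in finitely many ways. For a fixed ordering,
$(\ast)$ demands a conjunction of past formulas at each point other than $a$, and
a conjunction of past formulas throughout each gap. This is a chain. So $(\ast)$
is chain-definable, and the properties in item 2 are finite disjunctions of such
conditions.

3. Let $F$ and $F'$ be matches of the same chain on intervals
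$[a,b]\subseteq[a',b']$. The difference $F-F'$ is at most $0$ at $a$, is at least
$0$ at $b$, and changes by at most $1$ from one position to the next. So $F$ and
$F'$ agree somewhere. Switching from one to the other at that point gives matches
on $[a,b']$ and on $[a',b]$. It follows that
\begin{equation}\label{eq:cross}
C(a,y_1),\quad C(a,y_2),\quad y_1\le y\le y_2,\quad C(a',y)
\qquad\text{imply}\qquad C(a,y).
\end{equation}
Indeed, if $a'\le a$, use $[a,y_1]\subseteq[a',y]$, and otherwise use
$[a',y]\subseteq[a,y_2]$.

Let $\chi$ be the disjunction of the chains $C_1,\dots,C_l$. By item 1 there are
past formulas $G_k$ that hold at $y$ iff $C_k(a',y)$ for some $a'$. We claim that
$\forall y\in(a,b]\ \chi(a,y)$ holds iff, for some set of indices $k$, there are
points $a<y_k\le y'_k\le b$ such that
\begin{itemize}
\item $C_k(a,y_k)$ and $C_k(a,y'_k)$ hold for each of these $k$, and
\item every $y\in(a,b]$ satisfies $G_k$ for one of these $k$ with $y_k\le y\le y'_k$.
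\end{itemize}
For necessity, let $y_k$ and $y'_k$ be the least and greatest $y\in(a,b]$ with
$C_k(a,y)$, if there are any. Sufficiency is \eqref{eq:cross}. Once the ordering
of the points is fixed, the second requirement prescribes a disjunction of
formulas $G_k$ at each point and throughout each gap. So we have a finite
disjunction of conditions $(\ast)$. \qed
\end{proof}

\subsection{Tile sets that do not tile the plane}

\begin{lemma}\label{lem:sep}
Suppose that $\Til$ does not tile the plane. There is a formula $\iota$, built
from $\Pi,\top,\bot$ by $\land,\lor,\since$, that is true at the last position of
every lower word and false at the last position of every upper word. This remains
so when the word is preceded by finitely or infinitely many empty letters.
\end{lemma}
\begin{proof}
\emph{Heights.} Choose $c\ge1$ such that no $c\times c$ square can be tiled. The
\emph{trace} of a row is its suffix of length $c$, or the whole row if it is
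shorter. For every step $(R,R')$ draw an edge from the trace of $R$ to the trace
of $R'$. Along an edge the number of tiles in the trace increases, unless it is
already $c$. So all traces on a cycle would consist of $c$ tiles, and by running
around the cycle we could tile a $c\times c$ square. Hence this finite graph is
acyclic. We can therefore give each row a \emph{height} below some bound $m$,
depending only on its trace, such that $R$ is higher than $R'$ in every step
$(R,R')$.

The \emph{outline} of a lower or upper word with $n$ blocks is a word with
positions $0,\dots,n$. The atom $\st$ holds only at $0$. A new atom $P_{j,k}$
holds at $b$ iff $b\ge1$ and block $b$ carries a row of height $k$ on track $j$.
Track indices and the superscripts below are read modulo $2$, and $\equiv$ is
congruence modulo $2$. Let $h(b)$ be the height of $R_b$. In a lower outline, the
only atom at $b\ge1$ is $P_{b,h(b)}$. In an upper outline, the atoms at $b\ge1$
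are $P_{b,h(b)}$ and one atom $P_{b+1,k}$ with $k<h(b)$.

\emph{Separating the outlines.} For $j,j'\in\{0,1\}$ define
\begin{align*}
\Phi_0^{j,j'}(a,b)\ :\Leftrightarrow\ &a=b\text{ and }j=j',\\
\Psi_k^{j,j'}(a,b)\ :\Leftrightarrow\ &\Phi_k^{j,j'}(a,b)\ \lor
\bigvee_{l\in\{0,1\}}\exists x\in(a,b]\,
\bigl(P_{l,k}(x)\land\Phi_k^{l,j'}(x,b)\bigr),\\
\Phi_{k+1}^{j,j'}(a,b)\ :\Leftrightarrow\ &\Psi_k^{j,j'}(a,b)\ \land\
\forall y\in(a,b]\bigvee_{l\in\{0,1\}}
\Bigl(\Psi_k^{j,l}(a,y-1)\land\bigvee_{k'\le k}P_{l+1,k'}(y)\Bigr).
\end{align*}
These properties are chain-definable by Lemma~\ref{lem:chains}, using auxiliary
chains of the forms $\bot^*$, $\top^*s\,\bot^*$ and $\bot^*s\,\bot^*$. We prove
two statements by induction on $k$.
\begin{description}
\item[(L)] In a lower outline, if $h(y)<k$ for all $y\in(a,b]$, then
$\Phi_k^{a,b}(a,b)$.
\item[(U)] In an upper outline, if $\Phi_k^{j,j'}(a,b)$ and $j\equiv a$, then
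$j'\equiv b$.
\end{description}
Both are clear for $k=0$. Assume them for $k$.

For (L), suppose $h\le k$ on $(a,b]$. Then $\Psi_k^{a,y}(a,y)$ holds for every
$y\in[a,b]$. Indeed, if $h<k$ on $(a,y]$, the first disjunct applies. Otherwise
the second applies, with $x$ the last position in $(a,y]$ such that $h(x)=k$.
Since $P_{y,h(y)}$ holds at each $y\in(a,b]$, we get $\Phi_{k+1}^{a,b}(a,b)$.

For (U), suppose $\Phi_{k+1}^{j,j'}(a,b)$ and $j\equiv a$. Call $y\in[a,b]$
\emph{good} if $h\le k$ on $(a,y]$. We first observe:
\begin{equation}\label{eq:good}
\text{if $y$ is good and }\Psi_k^{j,l}(a,y),\text{ then }l\equiv y .
\end{equation}
For the first disjunct of $\Psi_k$ this is the induction hypothesis. In the second
we have $P_{l',k}(x)$ and $\Phi_k^{l',l}(x,y)$ for some $x\in(a,y]$. As
$h(x)\le k$, the row on track $x+1$ in block $x$ has height less than $k$. So
$l'\equiv x$, and the induction hypothesis applies again.

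Now $a$ is good. Let $y\in(a,b]$ and suppose that $y-1$ is good. The universal
clause and \eqref{eq:good} show that $P_{y,k'}$ holds at $y$ for some $k'\le k$.
Hence $h(y)\le k$, and $y$ is good. Thus $b$ is good, and $j'\equiv b$ by
\eqref{eq:good}. This completes the induction.

By Lemma~\ref{lem:chains}, some past formula $\iota_0$ expresses
$\exists a\le b\,(\st(a)\land\Phi_m^{0,0}(a,b))$. By (L) it is true at the end of
every lower outline, where $n$ is even. By (U) it is false at the end of every
upper outline, where $n$ is odd.

\emph{From outlines to words.} The positions of the outline correspond to the
positions of the word that carry $\sep$. At such a position, the block just
completed has trace $d_l\dots d_1$ on track $j$ iff
$\bigwedge_{k=1}^{l}\sprev^k(j,d_k)$ holds and, in case $l<c$, also
$\sprev^{l+1}\sep$. So $P_{j,k}$ is expressed there by a past formula
$P_{j,k}^\circ$ over $\Pi$. Let $\cell$ be the disjunction of all track atoms. Let
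the translation $\circ$ fix $\st,\top,\bot$, commute with $\land,\lor$, and satisfy
\[
(\sprev\rho)^\circ:=\sprev\bigl(\cell\since(\sep\land\rho^\circ)\bigr),\qquad
(\rho_1\since\rho_2)^\circ:=(\cell\lor\rho_1^\circ)\since(\sep\land\rho_2^\circ).
\]
By induction, $\rho^\circ$ holds at a position carrying $\sep$ iff $\rho$ holds at
the corresponding position of the outline.

It remains to eliminate $\sprev$. Let the translation $\bullet$ fix atoms, $\top$
and $\bot$, commute with $\land,\lor$, and satisfy
\begin{align*}
(\sprev\rho)^\bullet&:=\bigl(\ev\land(\ev\since(\od\land\rho^\bullet))\bigr)\lor
\bigl(\od\land(\od\since(\ev\land\rho^\bullet))\bigr),\\
(\rho_1\since\rho_2)^\bullet&:=\rho_1^\bullet\since
\bigl((\ev\lor\od)\land\rho_2^\bullet\bigr).
\end{align*}
The atoms $\ev$ and $\od$ alternate within the word and are false on empty
letters. Hence, at every position of the word, $\rho^\bullet$ has in the padded
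word the truth value that $\rho$ has in the word itself. Put
$\iota:=(\iota_0^\circ)^\bullet$. \qed
\end{proof}

\section{No forgetting and no learning}
\label{sec:main}

We now associate a simple implication with each tile set $\Til$. It says that an
agent who has observed a lower word knows that the facts do not fit into an upper
word.

Take an automaton for the lower words, use its transitions as vertices, and delete
those that lie on no accepting path. We obtain a finite directed graph with
initial and final vertices and with labels $\lambda(q)\subseteq\Pi$. The lower
words are the label sequences of its paths from initial to final vertices.
Construct a second, disjoint graph for the upper words. We use $q,q'$ for vertices
of the first graph, $p,p'$ for vertices of the second, and $\leadsto$ for edges.
In both graphs:
\begin{itemize}
\item each label contains exactly one of $\ev$ and $\od$;
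\item the two ends of an edge contain different ones;
\item a vertex is initial iff its label contains $\st$.
\end{itemize}
Regard the vertices as new atoms, and define
\begin{gather*}
\hat q:=q\land\bigwedge_{q'\ne q}\neg q'\land\bigwedge_{P\in\lambda(q)}\K P,
\qquad
\hat p:=p\land\bigwedge_{p'\ne p}\neg p'\land
\bigwedge_{P\in\Pi\setminus\lambda(p)}\neg P,\\
\low:=\Bigl(\bigvee_{q\leadsto q'}(\sprev\hat q\land\hat q')\Bigr)\since
\bigvee_{q\text{ initial}}\hat q,\\
\up:=\Bigl(\bigvee_{p\leadsto p'}(\sprev\hat p\land\hat p')\Bigr)\since
\Bigl(\wprev\sofar\bigl(\textstyle\bigwedge_{P\in\Pi}\neg P\bigr)\land
\displaystyle\bigvee_{p\text{ initial}}\hat p\Bigr),\\
X:=\low\land\bigvee_{q\text{ final}}\hat q,\qquad
Y:=\up\land\bigvee_{p\text{ final}}\hat p,\qquad
A_\Til:=X\to\K\neg Y .
\end{gather*}
The \emph{mirror image} $\overline A_\Til$ results from replacing
$\sprev,\wprev,\sofar,\since$ in these definitions by
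$\lnext,\lnext,\Box,\until$. Both formulas are simple implications over $\Pi$,
and both are computable from $\Til$.

\begin{lemma}\label{lem:modal}
For every $\Til$, the logic $\KLTLp(\{\jnf\})$ proves $A_\Til$, and the logic
$\KLTLp(\{\jnl\})$ proves $\overline A_\Til$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of pairs $(q,p)$ for which there are paths of equal length from
initial vertices to $q$ and to $p$, with the label sequence of the first included
in that of the second. Put
\[
\alpha_q:=\bigwedge\lambda(q),\qquad
J_q:=\alpha_q\land\Bigl(\up\to\bigvee_{p:\,(q,p)\in Z}\hat p\Bigr).
\]
Wherever $\up$ holds, exactly one $\hat p$ holds. If $\alpha_q$ and $\hat p$ hold
at the same position, then $\lambda(q)\subseteq\lambda(p)$. We establish three
validities.
\begin{enumerate}
\item $\models\alpha_q\to J_q$ for initial $q$.

If $\alpha_q$ and $\hat p$ hold, then $\st\in\lambda(q)\subseteq\lambda(p)$. So $p$
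is initial and $(q,p)\in Z$.

\item $\models\alpha_{q'}\land(\alpha_{q'}\since J_q)\to J_{q'}$ for $q\leadsto q'$.

Suppose that the antecedent, $\up$ and $\hat p'$ hold at $n$. Let $m\le n$ be a
witness for $\alpha_{q'}\since J_q$. We have $m\ne n$, since otherwise
$\lambda(p')$ would contain both $\ev$ and $\od$. So an atom of $\Pi$ holds before
$n$, and $n$ is not a witness for $\up$. Hence $\up$ and $\hat p$ hold at $n-1$ for
some $p\leadsto p'$. If $m<n-1$, then $\alpha_{q'}$ holds at $n-1$ and at $n$, so
$\lambda(q')\subseteq\lambda(p)\cap\lambda(p')$. This contradicts the alternation
of $\ev$ and $\od$. Thus $J_q$ holds at $n-1$, which gives $(q,p)\in Z$ and then
$(q',p')\in Z$.

\item $\models J_q\to\neg Y$ for final $q$.

By Lemma~\ref{lem:disjoint}, $Z$ contains no pair of final vertices.
\end{enumerate}

Now reason in the modal logic, and put $G:=\bigvee_q(\hat q\land\K J_q)$. Each
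$\hat q$ implies $\K\alpha_q$. So, by item 1, $\hat q$ implies $G$ for initial $q$.

Let $q\leadsto q'$. The formulas $\hat q$ exclude each other, so
$\sprev G\land\sprev\hat q\land\hat q'$ implies $\K\alpha_{q'}\since\K J_q$. By
\ax{nf} it implies $\K(\K\alpha_{q'}\since\K J_q)$, and hence
$\K(\alpha_{q'}\since J_q)$. It also implies $\K\alpha_{q'}$. By item 2 it
implies $\K J_{q'}$, and therefore $G$.

Temporal reasoning now yields $\low\to G$. With item 3 we obtain $X\to\K\neg Y$.

The argument never uses that the past is finite. With time reversed, and with
\ax{nl} in place of \ax{nf}, it proves $\overline A_\Til$. \qed
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $Ax$ be positive and contain \jnf. The following are equivalent:
\begin{enumerate}
\item $A_\Til$ is realizable in $\Lo$;
\item $A_\Til$ has an $Ax$-interpolant;
\item $\Til$ does not tile the plane;
\item $A_\Til$ is normally realizable in $\Lo$.
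\end{enumerate}
The same holds with \jnl{} and $\overline A_\Til$ in place of \jnf{} and $A_\Til$.
\end{lemma}
\begin{proof}
The implication $4\Rightarrow1$ is trivial, and $1\Rightarrow2$ is
Corollary~\ref{cor:simple}.

$2\Rightarrow3$. Since $Ax$ is positive, the interpolant is a positive formula
$\pi$ over $\Pi$. Suppose that $\Til$ tiles the plane, and take $u$ and $v$ from
Lemma~\ref{lem:insep}. Add to $u\emptyset^\omega$ the vertex atoms along a path
for $u$. Then $X_0$ holds at $|u|-1$, and so does $\pi$. Hence $\pi$ holds at
position $|v|-1$ of $v\emptyset^\omega$. Adding the vertex atoms along a path for
$v$ makes $Y$ true there. This contradicts $\models\pi\to\neg Y$.

$3\Rightarrow4$. Take $\iota$ from Lemma~\ref{lem:sep}. Let $\sigma$ be a run, and
let $w$ be the word $\sigma(0)\dots\sigma(n)$ restricted to $\Pi$. If $X_0$ holds
at $n$, then $w$ includes a word $\emptyset^m u$ with $u$ a lower word, so $\iota$
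holds at $n$ by monotonicity. If $Y$ holds at $n$, then $w$ is included in a word
$\emptyset^m v$ with $v$ an upper word, so $\iota$ fails at $n$. Thus $\iota$ is an
interpolant. Its only temporal operator is $\since$, which is supplied by \jnf.
Apply Corollary~\ref{cor:simple}.

For $\overline A_\Til$, use item 2 of Lemma~\ref{lem:insep} in the proof of
$2\Rightarrow3$. In the proof of $3\Rightarrow4$, replace $\since$ by $\until$ in
$\iota$, and compare the part of $\sigma$ from $n$ on with
$\overline u\emptyset^\omega$ and $\overline v\emptyset^\omega$. \qed
\end{proof}

\begin{theorem}[Undecidability]\label{thm:main}
Let $Ax$ be a finite positive set of connecting principles that contains \jnf{} or
\jnl, and let $\Lo=\LPLTLp(Ax)_\CS$ be adequate.
\begin{enumerate}
\item The set of modal formulas realizable in $\Lo$ is $\Sigma^0_1$-complete.
Hardness holds already for simple implications that are theorems of $\KLTLp(Ax)$,
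and it holds for normal realizability as well.
\item No computable function $F$ has the property that every simple implication of
length $n$ that is realizable in $\Lo$ is realizable by terms of rank at most $F(n)$.
\item Some theorem of $\KLTLp(Ax)$ is not realizable in $\Lo$, and the realizable
formulas are not closed under modus ponens.
\end{enumerate}
\end{theorem}
\begin{proof}
We treat \jnf. For \jnl, use $\overline A_\Til$ instead of $A_\Til$.

1. The upper bound is Corollary~\ref{cor:re}. Hardness follows from Berger's
theorem and Lemmas \ref{lem:modal} and \ref{lem:reduction}.

2. Suppose that $F$ exists. By Corollary~\ref{cor:simple} and
Lemma~\ref{lem:reduction}, $\Til$ fails to tile the plane iff $A_\Til$ has an
$Ax$-interpolant in which the supplied operators are nested at most $F(|A_\Til|)$
deep. A finite list of all candidates up to equivalence can be computed, and each
candidate can be tested. This would decide the domino problem.

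3. If $\Til$ tiles the plane, then $A_\Til$ is a theorem that is not realizable.
Every axiom of $\KLTLp(Ax)$ is realized by an axiom of $\Lo$. The realizable
formulas are closed under the temporal necessitation rules and, by adequacy, under
necessitation for $\K_i$. Hence they cannot be closed under modus ponens. \qed
\end{proof}

This answers, in terms of realization, the question of how \jnf{} relates to no
forgetting. As the proof of Lemma~\ref{lem:modal} shows, the modal axiom lets an
agent follow an automaton along her observations, by an induction that applies
\ax{nf} at every step. The explicit axiom contributes only the operator $\since$
to her evidence formulas, and a term bounds how deeply it is nested. Whether some
bound suffices cannot be decided. The same holds for \jnl{} and $\until$.

\section{Negative introspection}
\label{sec:negative}

Bucheli's original system \cite{Buc15} contains \ax{negative introspection}. We
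show that positivity of $Ax$ cannot be dropped from the hardness of simple
implications in Theorem~\ref{thm:main}. We use two known facts about languages of
non-empty finite words.
\begin{itemize}
\item The formulas built from atoms by Boolean connectives, $\sprev$ and $\since$,
evaluated at the last position, define exactly the first-order definable languages
\cite{Kam68,GPSS80}.
\item Given regular languages $L_1$ and $L_2$, it is decidable whether some
first-order definable language includes $L_1$ and is disjoint from $L_2$
\cite{Hen88,PZ16}.
\end{itemize}
The same facts are used in \cite{KWZ25} to decide the existence of Craig
interpolants in linear temporal logic.

\begin{theorem}\label{thm:negative}
Realizability of simple implications is undecidable in every adequate logic with
$Ax=\{\jnf,\pr{\lnext}{right}\}$. It is decidable in every adequate logic with
$Ax=\{\jnf,\pr{\lnext}{right},\ax{negative introspection}\}$.
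\end{theorem}
\begin{proof}
The first statement is a case of Theorem~\ref{thm:main}. For the second, note that
a simple implication $X\to\K\psi$ has only one positive occurrence of $\K$. By
Theorem~\ref{thm:criterion}, it is realizable iff some evidence formula $\pi$
satisfies $T_\infty\Vdash X^a\to\pi$ and $T_\infty\Vdash\pi\to\psi$.

Consider the runs $\sigma$ in which the finite set $T_\infty$ holds everywhere, and
the words $\sigma(0)\dots\sigma(n)$ restricted to the atoms $a_N$. Let $L_1$
consist of those obtained when $X^a$ holds at $n$, and $L_2$ of those obtained when
$\psi$ fails at $n$. By the usual translation of temporal formulas into B\"uchi
automata, $L_1$ and $L_2$ are regular and can be computed. The supplied operators
are $\since$, $\sprev$ and $\neg$. So $\pi$ exists iff a first-order definable
language includes $L_1$ and is disjoint from $L_2$, and this is decidable. \qed
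\end{proof}

\begin{remark}
Two questions are not settled here. One is whether realizability is decidable when
$Ax$ contains only principles from the first three groups. The other is whether
the decidability in Theorem~\ref{thm:negative} extends from simple implications to
all modal formulas. Certificates turn both into questions about temporal logic
alone.
\end{remark}

\end{document}
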